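# Understanding Overfitting in Recursive Value Estimation through the Squared Core Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

With overparameterized linear features, fitted value iteration (FVI) repeatedly applies a *core matrix* $W$, and existing guarantees ask for a norm of $W$ to be small. When transitions are sampled, $W$ is a random matrix and its norms can be a poor guide. We show that the relevant object is its entrywise square $S=\mathbb E[W\circ W]$. For general features that interpolate noiseless targets accurately, and under regularity conditions, FVI on one reused batch has a sharp threshold at $\gamma^2\rho(S)=1$. Above it, the iterates blow up. Below it, FVI converges provided no single label receives too much weight, and the error of the temporal difference (TD) fixed point is given by a second Bellman equation, with transition matrix $S$ and discount $\gamma^2$. We also give a finite sample bound in terms of supervised risk alone. It implies that every consistent linear regression rule remains stable and consistent when bootstrapped, on-policy or off-policy, whenever the transition density is bounded. Residual minimization satisfies no such bound.

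## 1 Introduction

An overparameterized value function can satisfy every Bellman constraint in a batch. Xiao et al. (2022) identified the solution that TD and FVI select in this regime. If the rows of $M$ and $N$ are the features of the sampled states and their successors, that solution is $M^\dagger(I-\gamma W)^{-1}R$, where $W=NM^\dagger$ is the core matrix. Their guarantees, and those of Che et al. (2024), bound a norm of $W$ and become accurate as each state is observed many times.

In a large state space each state is observed once, so satisfying the constraints means fitting transition noise. Supervised learning has a good account of what this costs. Overfitting is *benign* if the cost vanishes and *tempered* if it stays bounded (Bartlett et al., 2020; Mallinar et al., 2022). Bootstrapping, however, evaluates the fitted noise at the successor states and fits it again, indefinitely. *How much overfitting can the core matrix recycle, and what error is left at the end?*

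The obstacle is data reuse. Each iterate depends on the successors at which it is next evaluated. The usual remedy, uniform convergence, is unavailable for a class that can fit any labels.

In this paper we use a different property of the TD fixed point. The interpolator $M^\dagger$ does not depend on the successors, so the rows of $W$ are independent. Determinants are linear in each row, which lets us control both $\det(I-zW)$ and the numerator in Cramer's rule using second moments alone. This gives a stability threshold (Theorem 1), an exact asymptotic error (Theorem 2), and a finite sample reduction to regression (Theorem 3). None of these assumes Gaussian features, a spectral decay rate, or Bellman completeness.

## 2 Related work

The error bounds of Xiao et al. (2022) and Che et al. (2024) for the TD fixed point assume $\|W\|_2\le1$ and $\|W\|_\infty<1$ respectively. Their statistical terms decay with the smallest visit count, which equals one in a continuous state space. Averagers are always stable (Gordon, 1995), but minimum norm interpolation generally has signed weights. Classical analyses of a reused batch rely on covering numbers (Munos and Szepesvári, 2008), and sharp results for kernel TD use an explicit ridge penalty (Duan et al., 2021).

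Closest in spirit are two studies of random feature models. Thomas (2022) describes the spectrum of the TD operator. Brellmann et al. (2024) compute the limiting Bellman error of regularized LSTD, under a positive definiteness condition on the empirical transition model. Here the features are given and the randomness comes from the transitions.

Our method builds on Bordenave et al. (2022), who bound the spectral radius of a matrix with i.i.d. entries through its reverse characteristic polynomial. Hachem and Louvaris (2025) obtain the bound $\sqrt{\rho(S)}$ for independent centered entries with variance profile $S$, and Coste (2023) treats sparse matrices. Han (2025) observes that second moments of traces suffice to exclude zeros. Mohanty and Rajaraman (2025) bound eigenvalues from second moments of the polynomial and exhibit outliers caused by short cycles. We use these ideas. The core matrix additionally has a nonzero mean, arbitrary dependence within rows, and rows correlated with the right-hand side of the linear system whose solution we need.

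## 3 Preliminaries

**Notation** We write $|\cdot|$ for the Euclidean norm, $\rho$ for the spectral radius, and $\|\cdot\|_\infty$ for the largest absolute row sum. For scalar or vector valued functions, $\|u\|^2=\int|u|^2d\mu$.

**Markov reward processes** Let $\mu$ be a distribution on a state space $\mathcal X$. It need not be stationary. A state $x$ generates a reward in $[-1,1]$ with mean $r(x)$, and a successor $s'$ with density $p(x,\cdot)\le C$ relative to $\mu$. This is the usual one-step concentrability condition. Let $P$ be the transition operator and $\gamma\in(0,1)$ the discount. The value function satisfies $v=r+\gamma Pv$. The *TD noise* is $\sigma^2(x)=\mathrm{Var}(R+\gamma v(s')\mid x)$.

### 3.1 Batch Value Estimation

Fix states $x_1,\dots,x_n$ and draw their transitions $(R_i,s_i')$ independently. If the states are random, we condition on them. The feature map $\phi$ is square integrable. It may depend on $n$ and the $x_i$, but not on the transitions. Let $M$ and $N$ have rows $\phi(x_i)^\top$ and $\phi(s_i')^\top$. FVI and the TD fixed point are
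$$\theta_0=0,\qquad \theta_{t+1}=M^\dagger(R+\gamma N\theta_t),\qquad \theta_{\rm TD}=M^\dagger(I-\gamma W)^{-1}R .$$
We call FVI *stable* if $\rho(\gamma W)<1$, in which case it converges to $\theta_{\rm TD}$. Residual minimization (RM) finds $\theta_{\rm RM}=(M-\gamma N)^\dagger R$. The value prediction error is $\mathcal E(\theta)=\|\phi^\top\theta-v\|^2$. We set $\mathcal E(\theta_{\rm TD})=\infty$ if $I-\gamma W$ is singular.

**The underlying regression** Let $w(s)=\phi(s)^\top M^\dagger$, so that row $i$ of $W$ is $w(s_i')$. The fit to labels $y$ is the function $Ly=\sum_jy_jw_j$. For a function $u$, we write $Lu$ for the fit to the labels $u(x_i)$. The proofs use only this linear form, so they apply to any regression rule that is linear in its labels. Define
$$c_j=\|w_j\|^2,\qquad \kappa=\sum_jc_j,\qquad \omega=\sup_{|y|=1}\|Ly\|,$$
$$b=\|Lv-v\|,\qquad \beta^2=\int\|Lp(\cdot,s)-p(\cdot,s)\|^2\,\mu(ds).$$
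All of these are supervised quantities. The *noise gain* $\kappa$ is the risk of fitting independent unit variance noise. The numbers $b$ and $\beta$ are errors on noiseless targets.

## 4 Bootstrapping an Overfitted Regression

**Definition 1.** *The squared core matrix is $S_{ij}=\mathbb E[W_{ij}^2]$.*

Consider a fixed process and a sequence of designs and feature maps with $n\to\infty$. We assume:

- **(A1)** The family $\{p(x,\cdot)\}_{x\in\mathcal X}$ is totally bounded in the supremum norm.
- **(A2)** $\|Lr-r\|\to0$, $\beta\to0$ and $\omega\to0$.
- **(A3)** The functions $|w(s)|^2$ are uniformly integrable under $\mu$.

Condition (A1) holds for continuous densities on a compact space. Condition (A2) says that noiseless targets are learned and that no single direction of label noise matters. It implies $b\to0$, because $b\le\|Lr-r\|+\beta\|v\|$. Condition (A3) slightly strengthens the requirement that $\kappa$ stay bounded, so tempered overfitting is allowed.

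Since $\rho(S)\le C\kappa$, we pass to a subsequence along which $\rho(S)\to\rho_*$. Let
$$a_*=\inf\{a:\ \mu(\max_j|w_j|>a)\to0\}\in[0,\infty].$$
This is the largest weight that one label receives on a non-negligible set of states.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) If $\gamma^2\rho_*<1$, the expected number of eigenvalues of $\gamma W$ with modulus at least one stays bounded.*

*(b) If also $\gamma a_*<1$, FVI is stable with probability tending to one, and $\sup_t\mathcal E(\theta_t)$ is bounded in probability.*

*(c) If $\gamma^2\rho_*>1$ and $\inf_x\sigma^2(x)>0$, then $\sup_t\mathcal E(\theta_t)\to\infty$ in probability.*

There are thus two sources of instability. The condition on $\rho_*$ concerns the collective amplification of noise. The condition on $a_*$ concerns a few transitions that form a short feedback loop, and Proposition 2 shows that it is needed.

### 4.1 A Bellman Equation for the Error

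Let $\boldsymbol\sigma^2=(\sigma^2(x_i))_i$, and define
$$V=c^\top(I-\gamma^2S)^{-1}\boldsymbol\sigma^2 .$$
Equivalently, $V=c^\top e$ where $e=\boldsymbol\sigma^2+\gamma^2Se$.

**Theorem 2.** *Under the conditions of Theorem 1(b), $\mathcal E(\theta_{\rm TD})-V\to0$ in probability. Under (A1)–(A3) alone, the same formula holds for most discounts below $\gamma_*=\min(1,\rho_*^{-1/2})$: for every $\epsilon>0$,*
$$\int_0^{\gamma_*}\mathbb P\big(|\mathcal E(\theta_{\rm TD})-V|>\epsilon\big)\,d\gamma\to0 .$$

By the second statement, short loops can destabilize FVI without changing the error of its fixed point. This supports computing that point by a stable method, such as the corrected Bellman objective of Xiao et al. (2022).

For nearest neighbor interpolation, $S$ is a stochastic matrix, and the equation for $e$ has the form of Sobel's (1982) equation for the variance of a return. In general the rows of $S$ need not sum to one, and each backup either damps or amplifies the variance it inherits. If successors are drawn from $\mu$ and $\sigma^2$ is constant, then
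$$V=\frac{\sigma^2\kappa}{1-\gamma^2\kappa},$$
compared with $\sigma^2\kappa$ in regression.

### 4.2 Value Prediction Error Bounds

The next result does not use (A1)–(A3). Let $H=1/(1-\gamma)$ and $\bar\sigma^2=\sup_x\sigma^2(x)$.

**Theorem 3.** *Suppose $\beta\le1/(4\sqrt C H)$, and let $\delta\in(0,1)$. With probability at least $1-\delta-128C^2H^3\kappa$, FVI is stable and*
$$\mathcal E(\theta_{\rm TD})\le\frac{512\,CH^2}{\delta}\,\big(b^2+\bar\sigma^2\kappa\big).$$

The last factor is exactly the risk of regressing on the true values $v(x_i)$ with independent noise of variance $\bar\sigma^2$. No dimension, covering number or visit count appears.

**Corollary 1.** *Let the $x_i$ be i.i.d. from $\mu$. Suppose the regression rule is consistent: for every bounded measurable $u$, the fit to the labels $u(x_i)$ plus independent random signs has expected squared error tending to zero. Then for every process with bounded transition density and every $\gamma<1$, FVI is stable with probability tending to one, and $\mathcal E(\theta_{\rm TD})\to0$ in probability.*

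## 5 Examples

**Distractors** Let a state be $(u,\zeta)$, where $u$ is a random sign and $\zeta$ is a sequence of independent standard Gaussians. Successors are drawn from $\mu$, and the reward is $u$. Use the features $\phi=(1,u,\zeta_1/\sqrt d,\dots,\zeta_d/\sqrt d)$, sample the $x_i$ from $\mu$, and let $n/d\to y\in[0,1)$.

**Proposition 1.** *Almost surely (A1)–(A3) hold, with $a_*=0$ and $\rho_*=\lim\kappa=y/(1-y)$. If $(1+\gamma^2)y<1$, then in probability*
$$\mathcal E(\theta_{\rm TD})\to\frac{\gamma^2y}{1-(1+\gamma^2)y}.$$
*If $y=0$, then $\mathcal E(\theta_{\rm RM})\ge\gamma^4/(1+\gamma^2)^2-o_{\mathbb P}(1)$.*

When $y=0$, both methods satisfy the same Bellman constraints and $b,\beta,\kappa$ all vanish, yet only TD is consistent. Hence Theorem 3 has no analogue for RM. The row span constraint that distinguishes TD from RM is what transfers the supervised guarantee.

**Short loops** Let $\mu$ be uniform on $[0,1]$, with $p\equiv1$ and constant $r$. Take disjoint intervals $A_1,\dots,A_n$ of length $\tau/n$, where $\tau\in(0,1]$, and let $a>0$. Set $w=ae_j^\top+(1-a)\mathbf 1^\top/n$ on $A_j$, and $w=\mathbf 1^\top/n$ elsewhere. Up to a null set, this is minimum norm interpolation with $\phi(x_i)=e_i$ and $\phi=w^\top$ at all other states.

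**Proposition 2.** *Here (A1)–(A3) hold with $a_*=a$ and $\rho_*=a^2\tau$. With probability at least $1-(1+\tau)e^{-\tau}-o(1)$, the matrix $W$ has eigenvalue $a$.*

So if $\gamma a_*\ge1$, stability can fail with non-vanishing probability, however small $\rho_*>0$ is.

## 6 Conclusion

For sampled transitions, the entrywise square of the core matrix determines how much overfitting FVI tolerates and how accurate its fixed point is. The analysis needs independent transitions with a bounded density, so it does not cover single trajectories or deterministic dynamics on continuous spaces. It concerns FVI and the TD fixed point, and does not establish convergence of semi-gradient TD(0). Above the threshold we prove that the iterates blow up. Whether $\rho(\gamma W)>1$ also holds there with high probability, when $\gamma a_*<1$, remains open.

# Appendix

## A Proofs

### A.1 Supporting Lemmas

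For a square integrable row vector function $\ell:\mathcal X\to\mathbb C^n$, let $Z_\ell$ have rows $\ell(s_i')-\mathbb E\ell(s_i')$. A *noise vector* $\xi$ has entries $\xi_i$ that are centered functions of $(R_i,s_i')$. Put $\mathrm{sd}(\xi)^2=\max_i\mathbb E|\xi_i|^2$ and
$$f_\ell(z)=\det(I-zZ_\ell),\qquad h_\ell(z;\xi)=\ell(\cdot)\,\mathrm{adj}(I-zZ_\ell)\,\xi\in L^2(\mu).$$

**Lemma 1.** *Partition $[n]$ into classes $J_1,\dots,J_m$. Let $p_\alpha\ge\epsilon>0$ be bounded functions with $p(x_i,\cdot)\le p_\alpha$ for $i\in J_\alpha$. Define the $m\times m$ matrix*
$$T_{\alpha\alpha'}=\sum_{j\in J_{\alpha'}}\int p_\alpha|\ell_j|^2d\mu .$$
*If $|z|^2\rho(T)\le q<1$, then*
$$\mathbb E|f_\ell(z)-1|^2\le(1-q)^{-m}-1,\qquad \mathbb E\|h_\ell(z;\xi)\|^2\le\mathrm{sd}(\xi)^2\frac{\rho(T)}{\epsilon}\sum_{k\ge1}k^2\binom{k+m-1}{k}q^{k-1}.$$

*Proof.* For $k\times k$ matrices, the mixed discriminant $D(B_1,\dots,B_k)$ is the coefficient of $u_1\cdots u_k$ in $\det\sum_iu_iB_i$. It is symmetric and multilinear, and $D(B,\dots,B)=k!\det B$. If $Y$ has rows $y_i$, then $D(y_1^*y_1,\dots,y_k^*y_k)=|\det Y|^2$. Hence $D$ is nonnegative and monotone on positive semidefinite arguments. For independent rows,
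$$\mathbb E|\det Y|^2=D(\mathbb Ey_1^*y_1,\dots,\mathbb Ey_k^*y_k).$$

Let $\Gamma_\alpha=\int p_\alpha\ell^*\ell\,d\mu$, which dominates the covariance of every row in class $\alpha$. Consider a set $I$ of size $k$ with $k_\alpha$ elements in $J_\alpha$. Let $D_I$ be the mixed discriminant of the principal submatrices $\Gamma_\alpha[I]$, each repeated $k_\alpha$ times. Then $\mathbb E|\det Z_\ell[I]|^2\le D_I$.

Fix $\rho'>\rho(T)$. The vector $t^\top=\mathbf 1^\top(\rho'-T)^{-1}$ is positive and satisfies $t^\top T\le\rho't^\top$. Put $\Gamma=\sum_\alpha t_\alpha\Gamma_\alpha$. As in the capacity bound of Gurvits and Samorodnitsky (2002), keep one nonnegative term in the multilinear expansion of $\det\Gamma[I]$. With Hadamard's inequality this gives
$$D_I\prod_\alpha\frac{t_\alpha^{k_\alpha}}{k_\alpha!}\le\det\Gamma[I]\le\prod_{j\in I}\Gamma_{jj}.$$
We have $\sum_{j\in J_\alpha}\Gamma_{jj}=(t^\top T)_\alpha\le\rho't_\alpha$. So the right side, summed over all $I$ with the given counts, is at most $\prod_\alpha(\rho't_\alpha)^{k_\alpha}/k_\alpha!$. The factorials and the powers of $t$ cancel. Summing over the counts and letting $\rho'\downarrow\rho(T)$,
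$$\sum_{|I|=k}D_I\le\binom{k+m-1}{k}\rho(T)^k. \tag{1}$$

Now $f_\ell(z)=\sum_I(-z)^{|I|}\det Z_\ell[I]$. The term for $I$ depends only on the transitions in $I$ and is centered in each of them. The terms are therefore orthogonal, and (1) gives the first bound.

Let $Z^{i,s}$ be $Z_\ell$ with row $i$ replaced by $\ell(s)$. Cofactor expansion gives
$$h_\ell(z;\xi)(s)=\sum_{I\ne\emptyset}(-z)^{|I|-1}\sum_{i\in I}\xi_i\det Z^{i,s}[I].$$
The terms for different $I$ are orthogonal for the same reason. Each determinant is independent of the $\xi_i$ multiplying it, and $\int\ell^*\ell\,d\mu\preceq\Gamma_\alpha/\epsilon$ for all $\alpha$. By Cauchy–Schwarz, the inner sum has expected squared norm at most $k^2\,\mathrm{sd}(\xi)^2D_I/\epsilon$. Apply (1) again. □

The next lemma removes the mean $\bar W=\mathbb EW$.

**Lemma 2.** *Let $g<1$ and $\Lambda=2\sqrt C/(1-g)$, and suppose $\beta\le1/\Lambda$. For $|z|\le g$, the inverse $A(z)=(I-z\bar W)^{-1}$ exists. The functions $\ell_z=wA(z)$ and $\bar v_z=LA(z)\mathbb ER$ satisfy*
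$$\|\ell_z\|\le\Lambda\sqrt\kappa,\quad \|\ell_z-w\|\le2\sqrt C\Lambda\omega,\quad \|\bar v_z\|\le\Lambda\|Lr\|,\quad \|\bar v_\gamma-v\|\le\Lambda b\ \text{ if }\gamma\le g.$$
*Put $F(z)=f_{\ell_z}(z)$ and $G(z;\xi)=h_{\ell_z}(z;\xi)$. Then $\det(I-zW)=F(z)\det(I-z\bar W)$, and whenever $F(z)\ne0$,*
$$L(I-zW)^{-1}\xi=\frac{G(z;\xi)}{F(z)},\qquad L(I-zW)^{-1}R=\bar v_z+\frac{G(z;\xi_z)}{F(z)}. \tag{2}$$
*Here $\xi_z$ is obtained by centering $R_i+z\bar v_z(s_i')$.*

*Proof.* Jensen's inequality gives $\sup_x|Pu(x)|\le\sqrt C\|u\|$. Thus every power of $P$ has norm at most $\sqrt C$ on $L^2(\mu)$, and $(I-zP)^{-1}$ has norm at most $\Lambda/2$.

Let $P_Xu=(Pu(x_i))_i$, so that $\bar W=P_XL$. The Hilbert–Schmidt norm of $LP_X-P$ equals $\beta$, and that of $P$ is at most $\sqrt C$. Hence $\mathcal R=(I-zLP_X)^{-1}$ exists and has norm at most $\Lambda$. Direct multiplication gives $A=I+zP_X\mathcal RL$ and $LA=\mathcal RL$. The four bounds follow from this and the identities
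$$LA-L=z\mathcal R(LP_X)L,\qquad \bar v_\gamma-v=\mathcal R(Lv-v)\quad\text{at }z=\gamma.$$
The remaining claims follow from $I-zW=(I-zZ_{\ell_z})(I-z\bar W)$ and $R=(I-zW)A\,\mathbb ER+\xi_z$. □

From here through Section A.3 we assume (A1)–(A3). The letter $K$ denotes constants independent of $n$.

**Lemma 3.** *Let $\rho_1>\rho_*$ and $g^2\rho_1<1$. For large $n$ we have $\|S^k\|_\infty\le K\rho_1^k$ for all $k$. There is also $\eta>0$ such that, for large $n$, whenever $|z|\le g$, $\|\ell-w\|\le\eta$ and $\mathrm{sd}(\xi)\le1$,*
$$\mathbb E|f_\ell|^2+\mathbb E\|h_\ell\|^2\le K,\qquad \mathbb E|f_\ell-f_w|^2+\mathbb E\|h_\ell-h_w\|^2\le K\|\ell-w\|^2 .$$

*Proof.* For $\epsilon>0$, condition (A1) gives a number $m$ of classes, independent of $n$, and functions $p_\alpha\ge\epsilon$ with $p(x_i,\cdot)\le p_\alpha\le p(x_i,\cdot)+2\epsilon$ for $i\in J_\alpha$. Let $U$ be the $n\times m$ class indicator matrix, and let $Y_{\alpha j}=\int p_\alpha w_j^2d\mu$. For $\ell=w$ we have $T=YU$, while $UY=S+E$ with $\|E\|_\infty\le2\epsilon\kappa$.

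First take $\epsilon$ so that $\|E\|_\infty\le\rho_1/4$. The functions
$$\det\big(I_m-Y(\lambda+E)^{-1}U\big)=\det(\lambda-S)/\det(\lambda+E)$$
are analytic and uniformly bounded on $|\lambda|>\rho_1/2$, and equal one at infinity. For large $n$ they have no zeros outside a fixed disc of radius less than $\rho_1$. By the theorems of Montel and Hurwitz, they are uniformly bounded away from zero on $|\lambda|\ge\rho_1$. The Woodbury identity then gives $\|(\lambda-S)^{-1}\|_\infty\le K_0$ on that set, and Cauchy's formula bounds $\|S^k\|_\infty$.

Now take a smaller $\epsilon$, with $2\epsilon K_0\sup_n\kappa<1$. Then $\rho(T)=\rho(S+E)\le\rho_1$. The spectral radius is uniformly continuous on bounded sets of $m\times m$ matrices. So there are $\eta>0$ and $q<1$ such that $g^2\rho(T)\le q$ for every $\ell$ with $\|\ell-w\|\le\eta$. Lemma 1 gives the first moment bound.

Both $f_{w+\tau(\ell-w)}$ and $h_{w+\tau(\ell-w)}$ are polynomials in $\tau$, bounded in mean square on the complex disc $|\tau|\le\eta/\|\ell-w\|$. The Schwarz lemma for Hilbert space valued functions gives the second bound. □

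For the last lemma we truncate the weights. Let $B=\log(1/\omega)$. Take $a>a_*$ or $a=\infty$, and set
$$\ell(s)=w(s)\,\mathbb I\{|w(s)|\le B,\ \max_j|w_j(s)|\le a\},\qquad Z=Z_\ell. \tag{3}$$
Condition (A3) gives $\|\ell-w\|\to0$. Also $\|\ell y\|\le\omega|y|$ and $\|\ell_j\|^2\le c_j\le\omega^2$, and $|\mathbb E\ell(s_i')|\le\sqrt C\omega$.

**Lemma 4.** *Let $\xi,\xi'$ be real, uniformly bounded noise vectors. For fixed $k\ne k'$, in probability,*
$$\langle\ell Z^k\xi,\ell Z^{k'}\xi'\rangle\to0,\qquad \|\ell Z^k\xi\|^2-c^\top S^k(\mathbb E\xi_i^2)_i\to0 .$$
*If $\rho_1>\max(\rho_*,a^2)$, then $\limsup_n\mathbb E(\mathrm{tr}Z^k)^2\le Kk^2\rho_1^k$ for $k\ge1$, with $K$ independent of $k$.*

*Proof.* The quantity $\ell(s)Z^k\xi$ is the sum of
$$\ell_{j_0}(s)Z_{j_0j_1}\cdots Z_{j_{k-1}j_k}\xi_{j_k}$$
over walks $s\to j_0\to\dots\to j_k$. Expand the first two moments of the inner products in this way. Each test point $s$ is integrated against $\mu$ and starts two walks. Expand $\mathbb E(\mathrm{tr}Z^k)^2$ as a sum over pairs of closed walks.

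Group the terms by which positions carry equal indices. Each of the finitely many *patterns* is a directed multigraph whose vertices, apart from the test points, receive distinct labels in $[n]$. A vertex visited once makes the expectation zero. So we may assume that every labeled vertex has at least two incoming edges.

*Patterns in which some vertex has two different predecessors are negligible.* Substitute
$$Z_{ij}=\ell_j(s_i')-\int p(x_i,y)\ell_j(y)\,\mu(dy)$$
and expand. For distinct labels $j_\nu$, the expectation becomes a finite signed sum of integrals of $\prod_\nu\psi_\nu(j_\nu)$ against a product of copies of $\mu$. Each integration variable is a test point or belongs to one vertex, and
$$\psi_\nu(j)=\pi_\nu(j)\prod_{e\text{ entering }\nu}\ell_j(y_e).$$
Here $y_e$ belongs to the tail of the edge $e$. The factor $\pi_\nu(j)$ is a product of transition densities and conditional moments of the noise. It is bounded and involves only variables belonging to $\nu$.

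There are at least two incoming edges, so $\sum_j|\psi_\nu(j)|\le KB^K$ for every $\nu$. Let $\nu$ have two different predecessors, and sum over its label first. The sum over distinct labels is at most
$$KB^K\Big(\big|\textstyle\sum_j\psi_\nu(j)\big|+\max_j|\psi_\nu(j)|\Big)$$
in absolute value. We bound the integrals of these two terms.

- The maximum is at most $KB^K(\sum_j\ell_j(y)^2\ell_j(y')^2)^{1/2}$ for two distinct variables $y,y'$. Its integral is at most $KB^K(\sum_jc_j^2)^{1/2}\le KB^K\omega$.
- Suppose $\nu$ has exactly two incoming edges. One of their variables, $y'$, does not belong to $\nu$. With the other variables fixed, $\sum_j\psi_\nu(j)=\ell(y')u$ for a vector with $|u|\le KB$. Its absolute integral is at most $KB\omega$.
- Suppose there are more incoming edges. Keep three whose variables are not all the same, and bound the other factors by $B$. The absolute integral is at most $KB^K\sum_jc_j^{3/2}\le KB^K\omega$.

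All these bounds tend to zero.

*Remaining open walks.* When predecessors are unique, following them from a vertex determines its test point and its position on the walk. The walks are therefore self-avoiding, and walks from different test points are disjoint. Every vertex is visited at least twice, so the two walks from each test point coincide. No pattern remains if $k\ne k'$.

For the squared norm, the first moment is, up to $o(1)$,
$$\sum_{j_0,\dots,j_k\text{ distinct}}\|\ell_{j_0}\|^2\,\tilde S_{j_0j_1}\cdots\tilde S_{j_{k-1}j_k}\,\mathbb E\xi_{j_k}^2,\qquad \tilde S_{ij}=\mathbb EZ_{ij}^2 .$$
The second moment is the corresponding sum over two disjoint paths. Since $\tilde S_{ij}\le S_{ij}\le Cc_j$, dropping distinctness costs $O(\omega^2)$. So the variance tends to zero. The mean is as claimed, because $\sum_j(c_j-\|\ell_j\|^2)=\|\ell-w\|^2$ and $\|S-\tilde S\|_\infty\le C\|\ell-w\|^2+C\omega^2$.

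*Remaining closed walks.* Each walk winds around a cycle, and the two cycles are equal or disjoint. There are at most $2k^2$ such patterns. For large $n$ we have $Z_{ij}^2\le\rho_1$. Lemma 3 gives $\mathrm{tr}S^l\le C\kappa\|S^{l-1}\|_\infty\le K\rho_1^l$. A cycle of length $l$ traversed $u\ge2$ times thus contributes at most
$$\rho_1^{(u-2)l/2}\,\mathrm{tr}S^l\le K\rho_1^{ul/2}.$$
The two walks have total length $2k$, which gives the bound. □

### A.2 Proof of Theorem 1

Choose $\rho_1>\rho_*$ and $0<g_1<g<1$ with $g^2\rho_1<1$. Let $\ell$ be as in (3), and write $f=f_\ell$ and $h=h_\ell$. By Lemmas 2 and 3, when $\mathrm{sd}(\xi)$ is bounded,
$$F,\ f,\ G,\ h\ \text{ are bounded in mean square},\qquad F-f\to0,\quad G-h\to0\ \text{ in mean square}, \tag{4}$$
uniformly on $|z|\le g$. By Cauchy's formula, the same holds for each Taylor coefficient and for suprema over any smaller disc.

**(a)** Choose the radii with $g_1>\gamma$. The eigenvalues in question correspond to the zeros of $F$ in $|z|\le\gamma$. Since $F(0)=1$, Jensen's formula bounds their number by the average of $\log|F|$ on $|z|=g$, divided by $\log(g/\gamma)$. Now use $\log|F|\le|F|^2$ and (4).

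**(b)** We may also arrange that $a_*<a$ and $a^2<\rho_1$. By (4), the functions $f$ are tight as random analytic functions on $|z|<g$. Let $f_\infty$ be a subsequential limit in law.

The $k$th Taylor coefficient of $\log f$ at zero is $-\mathrm{tr}Z^k/k$, and it is a fixed polynomial in the coefficients of $f$. By Lemma 4 and Fatou's lemma, the $k$th coefficient of $\log f_\infty$ has expected modulus at most $K\rho_1^{k/2}$. This Taylor series therefore converges almost surely on $|z|<g$. The function $f_\infty$ is its exponential and has no zeros there.

It follows that $\min_{|z|\le g_1}|f|$ is bounded away from zero in probability. By (4), so is $\min_{|z|\le g_1}|F|$. In particular, $\rho(W)<1/g_1$ with probability tending to one.

The quantities $\|\bar v_z\|$ and $\mathrm{sd}(\xi_z)$ are bounded. By (2) and (4), the average of $\|L(I-zW)^{-1}R\|^2$ over $|z|=g_1$ is bounded in probability. By Parseval's identity, so is $\sum_kg_1^{2k}\|LW^kR\|^2$. Since $\phi^\top\theta_t=\sum_{k<t}\gamma^kLW^kR$ and $\gamma<g_1$, Cauchy–Schwarz bounds all the iterates at once.

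**(c)** Here $g$ is any admissible radius, unrelated to $\gamma$. Let
$$\bar u_t=\sum_{k<t}(\gamma LP_X)^kLr,\qquad u_t=\sum_{k<t}(\gamma P)^kr .$$
For fixed $t$, condition (A2) gives $\|\bar u_t-u_t\|\to0$. Obtain $\bar\xi^{(t)}$ and $\xi^{(t)}$ by centering $R_i+\gamma\bar u_t(s_i')$ and $R_i+\gamma u_t(s_i')$. Then $\mathrm{sd}(\bar\xi^{(t)}-\xi^{(t)})\to0$.

Subtract the recursion $\bar y_{t+1}=\mathbb ER+\gamma\bar W\bar y_t$ from $y_{t+1}=R+\gamma Wy_t$, both started at zero. This gives
$$\phi^\top\theta_t-\bar u_t=\sum_{k<t}\gamma^kLW^k\bar\xi^{(t-1-k)} .$$
The functions $LW^k\xi$ and $\ell Z^k\xi$ are the $k$th Taylor coefficients of $G/F$ and $h/f$, and $F(0)=f(0)=1$. By (4) and linearity in $\xi$, we may replace each $LW^k\bar\xi^{(t-1-k)}$ with $\ell Z^k\xi^{(t-1-k)}$, up to $o_{\mathbb P}(1)$. Lemma 4 then yields
$$\|\phi^\top\theta_t-u_t\|^2=\sum_{k<t}\gamma^{2k}c^\top S^k\big(\mathrm{Var}\,\xi_i^{(t-1-k)}\big)_i+o_{\mathbb P}(1).$$

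Since $u_t\to v$ uniformly, there are $t_0$ and $\sigma_0>0$ with $\mathrm{Var}\,\xi_i^{(t_0)}\ge\sigma_0^2$ for all $i$ and $n$. From $S_{ij}\le Cc_j$ we get
$$\rho(S)^{k+1}\le\|S^{k+1}\|_\infty\le Cc^\top S^k\mathbf 1 .$$
The term $k=t-1-t_0$ is therefore at least $\sigma_0^2\rho_*(\gamma^2\rho_*)^k/C-o(1)$. A large fixed $t$ makes this as large as we wish, while $\|u_t-v\|\le H$. □

### A.3 Proof of Theorem 2

Let $\gamma<\gamma_*$, and use the setup of Section A.2 with $g_1>\gamma$. Put $\xi_i=R_i+\gamma v(s_i')-v(x_i)$. Lemma 2 gives $\|\bar v_\gamma-v\|\to0$ and hence $\mathrm{sd}(\xi_\gamma-\xi)\to0$. By (2) and (4), on the event $F(\gamma)\ne0$,
$$F(\gamma)\,(\phi^\top\theta_{\rm TD}-v)=h(\gamma;\xi)+o_{\mathbb P}(1).$$

Fix $k_0$ and let $u(z)=\sum_{k<k_0}z^k\ell Z^k\xi$. Lemmas 3 and 4 give, with constants independent of $k_0$,
$$\sup_{|z|\le g_1}\|u(z)\|\le K+o_{\mathbb P}(1),\qquad \big|\|u(\gamma)\|^2-V\big|\le K(\gamma^2\rho_1)^{k_0}+o_{\mathbb P}(1).$$
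The function $h-fu$ vanishes to order $k_0$ at zero. By the Schwarz lemma,
$$\|h(\gamma;\xi)-f(\gamma)u(\gamma)\|\le(\gamma/g_1)^{k_0}\sup_{|z|\le g_1}\big(\|h\|+|f|\,\|u\|\big).$$
Let $n\to\infty$ and then $k_0\to\infty$. On the event $F(\gamma)\ne0$ we obtain
$$|F(\gamma)|\,\big|\sqrt{\mathcal E(\theta_{\rm TD})}-\sqrt V\big|=o_{\mathbb P}(1). \tag{5}$$
Lemma 3 shows that $V$ is bounded. Under the conditions of Theorem 1(b), $1/|F(\gamma)|$ is bounded in probability, which proves the first claim.

For the second claim, fix $g_1<\gamma_*$ and draw $\gamma$ uniformly from $(0,g_1)$, independently of the data. By dominated convergence, (5) holds under the joint law. The function $F$ does not depend on $\gamma$. Each of its subsequential limits is analytic and equals one at zero, so it is almost surely nonzero at the random point $\gamma$. Hence $1/|F(\gamma)|$ is again bounded in probability. This proves the claim for the integral over $(0,g_1)$. Finally let $g_1\uparrow\gamma_*$. □

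### A.4 Proof of Theorem 3 and Corollary 1

Apply Lemma 2 with $g=(1+\gamma)/2$, so that $\Lambda=4\sqrt CH$. Put $q=C\Lambda^2\kappa$. We may assume $q\le1/8$, since otherwise the claim is vacuous. Lemma 1 with $m=1$ and $p_1=\epsilon=C$ gives, for $|z|\le g$,
$$\mathbb E|F(z)-1|^2\le2q,\qquad \mathbb E\|G(z;\xi)\|^2\le\mathrm{sd}(\xi)^2\Lambda^2\kappa\,\frac{1+q}{(1-q)^3}\le2\,\mathrm{sd}(\xi)^2\Lambda^2\kappa .$$
Parseval's identity on $|z|=g$ and Cauchy–Schwarz give
$$\mathbb E\sup_{|z|\le\gamma}|F(z)-1|^2\le2q\sum_{k\ge1}(\gamma/g)^{2k}\le2qH .$$
So, except with probability $8qH=128C^2H^3\kappa$, we have $|F|\ge1/2$ on $|z|\le\gamma$. On this event FVI is stable.

Next, $\mathrm{sd}(\xi_\gamma)\le\bar\sigma+\sqrt C\Lambda b$, which implies $\kappa\,\mathrm{sd}(\xi_\gamma)^2\le2\bar\sigma^2\kappa+b^2/4$. By (2) and Markov's inequality, except with further probability $\delta$,
$$\mathcal E(\theta_{\rm TD})\le2\Lambda^2b^2+8\|G(\gamma;\xi_\gamma)\|^2\le\frac{\Lambda^2}{\delta}\big(6b^2+32\bar\sigma^2\kappa\big).$$
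This proves the theorem.

For the corollary, consistency says that $\mathbb E\kappa\to0$ and $\mathbb E\|Lu-u\|^2\to0$ for every bounded $u$. For large $n$, the map $u\mapsto Lu$ is bounded from the supremum norm to mean square, with norm at most $\sqrt{n\mathbb E\kappa}$. By the Banach–Steinhaus theorem, these norms are uniformly bounded. Dominated convergence over the targets $p(\cdot,s)$ gives $\mathbb E\beta^2\to0$. Thus $b$, $\beta$ and $\kappa$ tend to zero in probability. Apply Theorem 3 conditionally on the $x_i$, and let $\delta\downarrow0$. □

### A.5 Proof of Propositions 1 and 2

In both examples $p\equiv1$. Hence (A1) holds, $S=\mathbf 1c^\top$, and $\rho(S)=\kappa$.

*Proposition 1.* Write $M=[U,X]$, where $U$ holds the first two features, and let $Q=XX^\top$. Almost surely $U^\top U/n\to I$. We use two standard facts about Gaussian matrices, both holding almost surely:

- The spectrum of $Q$ lies within $o(1)$ of $[(1-\sqrt y)^2,(1+\sqrt y)^2]$.
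- By the Marchenko–Pastur law, $\mathrm{tr}Q^{-1}/n\to1/(1-y)$.

With $\Omega=(UU^\top+Q)^{-1}$, we have
$$w(s)=(1,u)U^\top\Omega+d^{-1/2}\zeta_{1:d}^\top X^\top\Omega,\qquad U^\top\Omega=(I+U^\top Q^{-1}U)^{-1}U^\top Q^{-1}.$$
The matrix $U^\top\Omega$ has norm $O(n^{-1/2})$, and $U^\top\Omega U\to I$. Hence $\omega=O(n^{-1/2})$, and $L$ asymptotically reproduces the targets $1$ and $u$. This is (A2).

Given $u$, each $w_j(s)$ is Gaussian with mean and standard deviation $O(n^{-1/2})$. This gives (A3) and $a_*=0$. The matrix $\Omega-Q^{-1}$ has rank at most two and bounded norm, so
$$\kappa=\mathrm{tr}(\Omega Q\Omega)/d+O(1/n)\to y/(1-y).$$
Finally $v=u$ and $\sigma^2=\gamma^2$, and Theorem 2 gives the limit for TD.

For RM, write $M-\gamma N=[U_1,X_1]$ and $Q_1=X_1X_1^\top$. When $y=0$, we have $Q_1-(1+\gamma^2)I\to0$ in operator norm. The first two coordinates of $\theta_{\rm RM}$ are
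$$(I+U_1^\top Q_1^{-1}U_1)^{-1}U_1^\top Q_1^{-1}R .$$
They converge to the least squares coefficients of $u$ on $(1-\gamma,\ u-\gamma u')$, which are $(0,\ 1/(1+\gamma^2))$. The features are orthogonal under $\mu$, so the error in the second coefficient alone gives the lower bound.

*Proposition 2.* Let $\bar y$ be the mean of the labels. Then $Ly=\bar y+a\sum_j(y_j-\bar y)\mathbb I_{A_j}$. Constants are reproduced exactly, $\omega^2=O(1/n)$, and $|w|$ is bounded. Also $\kappa\to a^2\tau$ and $a_*=a$.

The number of indices with $s_i'\in A_i$ converges in law to a Poisson variable with mean $\tau$. If $i\ne j$ are two such indices, then $(e_i-e_j)^\top W=a(e_i-e_j)^\top$. □
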